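# On the Number of Preference Types That Rankings Can Identify

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixtures of ranking models are a standard description of a population with heterogeneous preferences, and their components can be interpreted only if the data determine them. For Plackett–Luce mixtures over $m$ alternatives, this was known to hold generically for up to $\lfloor (m-2)/2\rfloor!$ components. For Thurstone mixtures, the known bound was linear in $m$. We determine the true threshold. When the top $T$ positions of each ranking are observed, $2\le T\le m-1$, mixtures of $k$ Plackett–Luce models are generically identifiable if and only if $k<(m-1)!/(m-T)!$. Apart from the single borderline value of $k$, the same threshold holds for a broad class of models, including those of Thurstone and Benter. We obtain these results by viewing a ranking as a recurrent computation and adapting an argument devised for the long-term memory of deep recurrent networks, in which one degenerate parameter assignment certifies a rank for almost all parameters.

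*Keywords:* mixture models, identifiability, Plackett–Luce, random utility models, recurrent networks.

## 1 Introduction

People who rank the same alternatives often disagree systematically. A common response is to fit a mixture of ranking models and to read each component as a type of person. This is done in the analysis of elections [10], in reward learning [15] and in multi-objective alignment [13]. The reading presumes that no other mixture explains the data equally well. For $k$ Plackett–Luce components over $m$ alternatives, this fails at some parameters as soon as $m\le 2k-1$ [17]. One therefore asks for *generic* identifiability, meaning uniqueness outside a set of parameters of measure zero [2].

Zhao, Piech and Xia [17] proved generic identifiability from full rankings for $m\ge6$ and $k\le\lfloor (m-2)/2\rfloor!$. They noted that this leaves undecided even the four voting blocs fitted to five candidates in [10]. For random utility models such as Thurstone's, Zhao, Villamil and Xia [18] require $m\ge\max\{4k-2,6\}$. Zhao and Xia [19] treat top-$T$ lists, with a guarantee that does not grow with $m$, and Zhang et al. [16] treat two components. See [9] for a recent survey. Counting parameters only excludes $k>(m-1)!$, so a wide gap surrounds a basic question: *how many types can rankings identify?*

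We answer this question for every $m$ and every list length $T\ge2$. The largest generically identifiable number of Plackett–Luce components is
$$(m-1)(m-2)\cdots(m-T+1)-1 ,$$
which is $(m-1)!-1$ for full rankings. For Thurstone mixtures, the answer is this number or the next one.

Our approach comes from the work of Levine, Sharir, Ziv and Shashua [12] on deep recurrent networks. They tabulate a network's outputs in a grid tensor, split the input sequence into a Start and an End, and bound the rank of the resulting matrix for almost all weights by exhibiting one assignment. Their matrix entries are sums over the ways of emptying a bucket of balls. The assignment, governed by a scalar $z$, makes one term of each relevant determinant dominate.

A ranking is also a way of emptying a bucket. In Section 2 we make this correspondence explicit and introduce the class of models that we treat. Matricization alone cannot reach the threshold, because a matrix with $m!$ entries has rank at most $\sqrt{m!}$. We therefore apply the idea to the Jacobian of the grid tensor.

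In Section 3 we show that a full-rank Jacobian for $k+1$ components gives global uniqueness for $k$ components. For complex projective varieties, implications of this form are due to Casarotti and Mella [5] and Massarenti and Mella [14]. Thurstone's model is not given by algebraic functions, so we prove a real-analytic counterpart. It uses the contact loci and second-derivative test of Chiantini, Ottaviani and Vannieuwenhoven [6, 7].

In Section 4 we present the main theorems and the assignment behind them. The assignment is built recursively, with the first position serving as the Start. It is also related to the differential Horace method of Alexander and Hirschowitz [1] and to the tropical bounds of Draisma [8].

## 2 Ranking Models as Recurrent Computations

A Plackett–Luce model gives each alternative $a\in[m]$ a utility $u_a$ and a strength $\theta_a=e^{u_a}/\sum_b e^{u_b}$. It draws alternatives without replacement, with probabilities proportional to strength. For a mixture of $k$ models, let $\mathbf w\in\mathbb R^k$ hold the mixing weights and let $\boldsymbol\theta_a\in\mathbb R^k$ hold the strengths of $a$. The probability that the ranking begins with $a_1\dots a_T$ is the sum of the entries of $\mathbf h^{T,2}$, where
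$$
\mathbf h^{t,1}=\mathbf h^{t-1,1}-\boldsymbol\theta_{a_t},\qquad
\mathbf h^{t,2}=\mathbf h^{t-1,2}\odot\frac{\boldsymbol\theta_{a_t}}{\mathbf h^{t-1,1}},\qquad
\mathbf h^{0,1}=\mathbf 1,\quad \mathbf h^{0,2}=\mathbf w .
$$
Products and quotients are entrywise. This is a two-layer recurrent network with one channel per component, and its upper layer integrates multiplicatively as in [12].

Our proofs use only a limiting form of this recursion. A *ranking family* assigns to each nonempty $B\subseteq[m]$ and each $u\in\mathbb R^B$ a distribution $P^B_u$ on the orderings of $B$. For a list $\sigma$ of distinct alternatives, $P^B_u(\sigma)$ denotes the probability that the ordering begins with $\sigma$. It equals $1$ for the empty list. Coordinates of $u$ outside $B$ are ignored, and we omit the superscript when $B=[m]$.

**Definition 1.** A ranking family is *admissible* if every $P^B_u(\sigma)$ is positive, real-analytic in $u$ and unchanged when a constant is added to all utilities, and the following hold.

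- **(A1)** $\partial P^B_u(a)/\partial u_b<0$ for distinct $a,b\in B$.
- **(A2)** If $\sigma$ ends with $b$ and omits $c\in B$, then $P^B_u(\sigma)\to0$ as $u_c-u_b\to\infty$, uniformly in $u$.
- **(A3)** Let $|B|\ge3$ and let $a,b\in B$ be distinct. As $u_a\to\infty$, uniformly for the other utilities in compact sets,
$$
P^B_u(a\sigma)\to P^{B\setminus a}_u(\sigma),\qquad
\frac{P^B_u(ba\sigma)}{P^B_u(b)}\to P_u^{B\setminus\{a,b\}}(\sigma)
$$
for all lists $\sigma$ for which the expressions are defined.

Condition (A3) says that an overwhelming favorite comes first, and comes second when it is upset. In both cases the other alternatives are ranked as usual.

**Claim 1.** *The following families are admissible.*

1. *Benter's model [3], in which $a$ is drawn from the remaining set $B$ with probability proportional to $e^{\beta_{|B|}u_a}$, for fixed $\beta_1,\dots,\beta_m>0$. Plackett–Luce is the case $\beta\equiv1$.*
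2. *Random utility models, which sort the scores $u_a+\xi_a$ in decreasing order, under the following conditions. The $\xi_a$ are independent with fixed positive densities $f_a$. Each $f_a$ is holomorphic on a strip around $\mathbb R$, with $\int\sup_{|\zeta|\le\delta}|f_a(t+\zeta)|\,dt<\infty$ for some $\delta>0$. Finally, for all $a\ne b$ and all $C$,*
$$
\Pr(\xi_a\le C-t)=o\big(\Pr(\xi_b-\xi_a>t)\big)\qquad(t\to\infty).\tag{1}
$$
*This covers Thurstone's Gaussian model with any fixed positive variances, and standard logistic noise.*

The proof is in Appendix C. From here on we fix an admissible family.

## 3 Identifiability of Ranking Mixtures

In this section we define generic identifiability and tie it to the rank of a single matrix. Throughout, $m\ge3$, $2\le T\le m-1$, and
$$K=\frac{(m-1)!}{(m-T)!}.$$
There are $mK$ lists of length $T$.

### 3.1 Generic Identifiability

A *component* is a pair $(w,u)$ with $w>0$ and $u\in\mathbb R^m/\mathbb R\mathbf 1$. A *$k$-mixture* is a tuple of $k$ components. Its *grid tensor* is the table
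$$
\sigma\mapsto\sum_{i=1}^k w^iP_{u^i}(\sigma)
$$
over the lists of length $T$.

A $k$-mixture is *identifiable* if every mixture of at most $k$ components with the same grid tensor is a permutation of it. We say that $k$-mixtures are *generically identifiable* if this holds outside a set of Lebesgue measure zero.

We do not require the weights to sum to one. Their sum is determined by the grid tensor, and identifiability is invariant under a common rescaling. All our statements therefore hold equally for normalized weights.

### 3.2 Certifying Identifiability via the Jacobian of the Grid Tensor

We first parametrize a component by its first-choice probabilities. For random utility models this change of variables is standard [11].

**Claim 2.** *For every $B$, the map $(w,u)\mapsto x=(wP^B_u(a))_{a\in B}$ is an analytic diffeomorphism from $\mathbb R_{>0}\times\mathbb R^B/\mathbb R\mathbf 1$ onto $\mathbb R^B_{>0}$.*

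*Proof.* It suffices to treat the map from $u$ to the open simplex. Its derivative $J$ has zero row sums and, by (A1), negative off-diagonal entries. Suppose $Jv=0$, and let $v_a$ be a largest entry of $v$. Then $\sum_{b\ne a}J_{ab}(v_b-v_a)=0$ is a sum of nonnegative terms, so $v$ is constant. The map is thus a local diffeomorphism. It is proper by (A2), so it is a covering map. The simplex is simply connected, so the map is bijective. ∎

From now on we identify a component with $x\in\mathbb R^m_{>0}$, and write $\varphi(x)\in\mathbb R^{mK}$ for its grid tensor. The map $\varphi$ is analytic and homogeneous of degree one. The linear map $\pi$ that sums out all positions but the first satisfies $\pi\varphi(x)=x$. The grid tensor of a mixture $\mathbf x=(x^1,\dots,x^k)$ is
$$F_k(\mathbf x)=\varphi(x^1)+\dots+\varphi(x^k).$$
We call $\mathbf x$ *regular* if the Jacobian $DF_k(\mathbf x)$ has rank $mk$.

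The next claim says that the single-component distributions contain no line segment.

**Claim 3.** *If $v\ne0$ and $\sum_a v_a=0$, then $t\mapsto\varphi(x+tv)$ is not affine on any open interval.*

*Proof.* Suppose it is, and rescale so that $p(t)=x+tv$ sums to one. By analyticity, $\varphi(p(t))$ is affine on the whole bounded interval $(t_-,t_+)$ on which $p(t)$ is positive. Let $u(t)$ be the corresponding utilities.

Take any $a$ with $p_a(t_+)=0$. The functions $P_{u(t)}(a)$ and $P_{u(t)}(ac)$, for $c\ne a$, are affine, positive and at most $p_a(t)$. They vanish at $t_+$, so they have positive limits at $t_-$. By (A2), as $t\to t_-$ the utilities other than $u_a$ stay within a bounded distance of each other, and $u_c-u_a$ stays bounded above. Since $p(t)$ approaches the boundary, $u(t)$ leaves every compact subset of $\mathbb R^m/\mathbb R\mathbf 1$. Hence $u_a-u_c\to\infty$ for all $c\ne a$, and $p(t_-)$ is the vertex $e_a$.

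Symmetrically, $p(t_+)=e_b$ for every $b$ with $p_b(t_-)=0$, that is, for every $b\ne a$. This is impossible when $m\ge3$. ∎

The absence of segments turns a local property into a global one, at the cost of one component.

**Claim 4.** *If some $(k+1)$-mixture is regular, then $k$-mixtures are generically identifiable.*

The proof is in Appendix A.2. It remains to find one regular mixture with as many components as possible.

## 4 The Identifiability Threshold

Section 4.1 presents the threshold for all admissible families. Section 4.2 settles the borderline case for Plackett–Luce.

### 4.1 Separating Identifiable from Non-Identifiable Mixtures

**Theorem 1.** *Fix an admissible ranking family on $m\ge3$ alternatives, observed through its top $T$ positions, where $2\le T\le m-1$. Let $K=(m-1)!/(m-T)!$. Then the following holds for almost every $k$-mixture.*

1. *If $k<K$, the mixture is identifiable.*
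2. *If $k=K$, no other mixture in some neighborhood of it has the same grid tensor.*
3. *If $k>K$, it shares its grid tensor with a manifold of mixtures of dimension $m(k-K)$.*

The table compares the number of components covered by the theorem with the earlier bounds.

| | $m=6$ | $m=8$ | $m=10$ |
|---|---|---|---|
| Random utility, full rankings [18] | 2 | 2 | 3 |
| Plackett–Luce, full rankings [17] | 2 | 6 | 24 |
| Theorem 1, top three positions | 19 | 41 | 71 |
| Theorem 1, full rankings | 119 | 5,039 | 362,879 |

Short lists already carry much information: two positions identify $m-2$ generic types, and three identify $(m-1)(m-2)-1$. With the five candidates of [10], up to 23 generic blocs are identifiable from full ballots, and up to 11 from the top three choices. We outline the proof here and give it in full in Appendix A.

*Proof sketch of Theorem 1.* By Claim 4 and analyticity, it suffices to show that one $K$-mixture is regular. We split each list into a Start, its first entry, and an End. We single out an alternative $o$ and divide the $K$ components into $m-1$ equal groups, one for each $a\ne o$. In group $a$ we raise $u_a$ until $o$ comes first with probability of order $z$.

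As $z\to0$, the entries with Start $a$ see only group $a$. They form the grid tensor of the same problem with $m-1$ alternatives and $T-1$ positions. By induction they account for $m-1$ of the $m$ parameters of each component.

This leaves $K$ parameters, the sizes of the favorites' leads, and $K$ entries, those with Start $o$. These entries record upsets. By (A3), the entries beginning with $oa$ see only group $a$ to leading order, and there are exactly as many of them as there are components in that group. After the entries with Start $o$ are divided by $z$, the limiting map has a block triangular Jacobian with invertible diagonal blocks. ∎

### 4.2 The Borderline Case

At $k=K$ the number of parameters equals the number of entries. For Plackett–Luce, local uniqueness then fails to be global.

**Theorem 2.** *For Plackett–Luce with $m\ge3$ and $2\le T\le m-1$, there is a nonempty open set of $K$-mixtures that are not identifiable. Consequently, mixtures of $k$ Plackett–Luce models are generically identifiable from top-$T$ lists if and only if*
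$$k<\frac{(m-1)!}{(m-T)!}.$$

The proof, in Appendix B, constructs ambiguous mixtures for $T=2$ and carries them to longer lists with the same recursive assignment.

## 5 Discussion

We have determined how many generic Plackett–Luce components can be identified from rankings of any length. For Thurstone and the other admissible families, we have determined this number to within one. Whether Theorem 2 extends to those families remains open.

Theorem 1 takes noise variances and Benter's constants as known, and it concerns exact distributions. Its proof shows that the Fisher information is nonsingular almost everywhere for $k\le K$, but it gives no bound on the conditioning and no efficient estimator. Like any generic statement, it does not certify a particular fitted mixture.

The argument needs little from the model beyond the fact that forcing the first step leaves a smaller model of the same kind. Other autoregressive mixtures have this property, and the method of [12] may determine their thresholds as well.

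## Appendix A: Deferred Proof of Theorem 1

We use two standard facts about real-analytic functions. First, on a connected open set, a function that is not identically zero vanishes only on a relatively closed null set. A matrix with analytic entries therefore attains its maximal rank on an open dense set of full measure. Second, the zero set of an analytic map on an open set is a countable union of analytic submanifolds [4, §2].

### A.1 A Regular Mixture with $K$ Components

The definitions of Section 3.2 apply to any set $B$ of alternatives, and also to $T=1$.

**Lemma 1.** *Let $|B|=n$, $1\le T\le n-1$ and $K=(n-1)!/(n-T)!$. Then some $K$-mixture on $B$ is regular for lists of length $T$. In particular, the vectors $(P^B_u(\sigma))_\sigma$ span $\mathbb R^{nK}$ as $u$ varies.*

*Proof.* The second statement follows from the first, because the image of $F_K$ then has nonempty interior. We prove the first by induction on $T$. For $T=1$ we have $K=1$, and $F_1$ is the identity.

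Let $T\ge2$. Fix $o\in B$ and put $K'=(n-2)!/(n-T)!$, so that $K=(n-1)K'$. The number $K'$ plays two roles. It is the number of components in the lemma for $(n-1,T-1)$, and it is the number of lists of length $T-2$ from $n-2$ alternatives.

*The groups.* For each $a\in B\setminus o$, consider a $K'$-mixture $\mathbf x^a$ on $B\setminus a$. Write its components as $(w^{a,i},u^{a,i})$, normalized by $u^{a,i}_o=0$. Let $H_a(\mathbf x^a)$ be its grid tensor for lists of length $T-1$. Define the $K'\times K'$ matrix
$$
M_a(\mathbf x^a)_{\sigma,i}=P^{B\setminus\{a,o\}}_{u^{a,i}}(\sigma),\qquad|\sigma|=T-2 .
$$
By induction, $\det DH_a$ is not identically zero. Neither is $\det M_a$: for $T=2$ the matrix is $(1)$, and for $T>2$ the spanning statement lets us choose independent columns. Both determinants are analytic, so we can fix $\mathbf x^a_*$ at which both are nonzero.

*The assignment.* Give each component a further parameter $\eta^{a,i}>0$. Let $(\mathbf x,\eta)=(\mathbf x^a,\eta^a)_{a\ne o}$ range over a compact neighborhood of $(\mathbf x_*,\mathbf 1)$. This is a space of dimension $(n-1)K'n=nK$.

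For small $z>0$, *lift* the component $(w,u)=(w^{a,i},u^{a,i})$ to $B$ by choosing the missing utility $u_a$ so that
$$
w\,P^B_u(o)=z\,\eta^{a,i}.\tag{2}
$$
By (A1) and (A2), the left side decreases strictly to $0$ as $u_a$ grows. At any fixed value $u_a=C$, it has a positive minimum over the compact neighborhood. So for small $z$, equation (2) has a unique solution, which tends to infinity uniformly as $z\to0$. The solution is smooth in $(\mathbf x,\eta)$ by the implicit function theorem.

Let $G_z(\mathbf x,\eta)$ be the grid tensor of the $K$ lifted components, with the entries that begin with $o$ divided by $z$.

*The limit.* Consider an entry $a\sigma$ with $a\ne o$. By (A3), the contribution of group $a$ tends to $H_a(\mathbf x^a)_\sigma$. By (A2), the contribution of every other group tends to zero.

Now consider an entry $oa\sigma$. By (2), component $i$ of group $b$ contributes $\eta^{b,i}P^B_u(oa\sigma)/P^B_u(o)$. For $b=a$, this tends to $\eta^{a,i}M_a(\mathbf x^a)_{\sigma,i}$ by (A3). For $b\ne a$ it tends to zero, because (A3) with the empty list gives $P^B_u(ob)/P^B_u(o)\to1$.

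Hence $G_z$ converges uniformly to
$$
G_0(\mathbf x,\eta)=\big(H_a(\mathbf x^a),\ M_a(\mathbf x^a)\,\eta^a\big)_{a\in B\setminus o}.\tag{3}
$$
The Jacobian of $G_0$ is block triangular, with diagonal blocks $DH_a$ and $M_a$. It is therefore invertible at $(\mathbf x_*,\mathbf 1)$.

*Returning to $z>0$.* By the inverse function theorem, $G_0$ maps a compact neighborhood $V$ of this point homeomorphically onto a closed ball, of radius $2r$ say. Choose $z$ with $\|G_z-G_0\|\le r$ on $V$. For any $q$ in the concentric ball of radius $r$, the continuous map
$$\zeta\mapsto q-(G_z-G_0)(G_0^{-1}\zeta)$$
sends the larger ball into itself. By Brouwer's theorem it has a fixed point, and so $q\in G_z(V)$. Thus the image of $F_K$ has nonempty interior. By Sard's theorem, $DF_K$ is invertible somewhere. ∎

### A.2 From Regularity to Uniqueness

*Proof of Claim 4.* Write $F=F_k$ and $E(x)=\operatorname{im}D\varphi(x)$. Since $\pi\varphi(x)=x$, the space $E(x)$ has dimension $m$, the map $\pi$ is injective on it, and $\pi D^2\varphi=0$. Homogeneity gives $D\varphi(x)x=\varphi(x)$ and $D^2\varphi(x)(x,\cdot)=0$.

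A mixture is regular exactly when the sum $\mathcal E(\mathbf x)=\sum_iE(x^i)$ is direct. By hypothesis and analyticity, almost all $(k+1)$-mixtures are regular, and so are almost all $k$-mixtures. For regular $\mathbf x$, define
$$
N_i(\mathbf x)=\{v\in\mathbb R^m:\ D^2\varphi(x^i)(v,v')\in\mathcal E(\mathbf x)\text{ for all }v'\}.
$$
This space contains $x^i$. It is the isomorphic image, under projection to $v$, of the kernel of the linear map
$$
(v,c_1,\dots,c_m)\mapsto\big(D^2\varphi(x^i)(v,e_b)-DF(\mathbf x)c_b\big)_{b\in[m]},
$$
whose coefficients are analytic in $\mathbf x$. Let $\Omega$ be the set of regular mixtures at which each of these $k$ maps has its maximal rank. Then $\Omega$ is open and dense, and on it each $N_i$ has constant dimension and varies smoothly.

**Step 1: if $\mathbf x\in\Omega$ and $v\in N_1(\mathbf x)$, then $D^2\varphi(x^1)(v,v)=0$.**

Fix $j\ne1$. Choose regular $(k+1)$-mixtures $(\mathbf x_n,y_n)$ converging to $(\mathbf x,x^j)$. Let $\mathbf x_n'$ be $\mathbf x_n$ with its $j$th component replaced by $y_n$. Both sequences converge to $\mathbf x$, so there are $v_n\in N_1(\mathbf x_n)$ and $v'_n\in N_1(\mathbf x_n')$ that both converge to $v$. By the symmetry of $D^2\varphi$,
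$$
D^2\varphi(x_n^1)(v_n,v_n')\in\mathcal E(\mathbf x_n)\cap\mathcal E(\mathbf x_n')=\sum_{i\ne j}E(x_n^i),
$$
where the equality holds because $(\mathbf x_n,y_n)$ is regular.

Since $\mathbf x$ is regular, the spaces on the right converge, and we get $D^2\varphi(x^1)(v,v)\in\sum_{i\ne j}E(x^i)$. Intersecting over $j\ne1$ puts this vector in $E(x^1)$. For $k=1$ it lies there by definition. It is annihilated by $\pi$, so it is zero.

**Step 2: if $\mathbf x\in\Omega$, then $N_i(\mathbf x)=\mathbb Rx^i$.**

By symmetry take $i=1$. Hold $x^2,\dots,x^k$ fixed, and regard $\mathcal E$ and $N_1$ as functions of the first component $x$. The differential of $x\mapsto\mathcal E(x)$, viewed as a map into the Grassmannian, has kernel $N_1(x)$. By the constant rank theorem, its fiber through $x^1$ is locally a submanifold $\Gamma\subset\mathbb R^m$ with tangent spaces $N_1(x)$. Let $\mathcal E_0$ be the constant value of $\mathcal E$ on $\Gamma$.

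It suffices to show that every $v\in N_1(x^1)$ with zero coordinate sum vanishes. Let $\gamma$ be the geodesic of $\Gamma$, in the metric induced from $\mathbb R^m$, with $\gamma(0)=x^1$ and $\dot\gamma(0)=v$.

Fix $t$, and extend $\dot\gamma(t)$ to a smooth section $V$ of $N_1$ on a neighborhood of $\gamma(t)$ in $\mathbb R^m$. By Step 1, $D^2\varphi(V,V)=0$ on that neighborhood. Differentiating in an arbitrary direction $v'$ gives
$$
D^3\varphi(\dot\gamma,\dot\gamma,v')=-2D^2\varphi(\dot\gamma,DV\,v')\in\mathcal E_0 .
$$
On the other hand, differentiating the relation $D\varphi(\gamma(t))v'\in\mathcal E_0$ twice in $t$ gives
$$
D^3\varphi(\dot\gamma,\dot\gamma,v')+D^2\varphi(\ddot\gamma,v')\in\mathcal E_0 .
$$
So $D^2\varphi(\ddot\gamma,v')\in\mathcal E_0$ for every $v'$, which means that $\ddot\gamma$ is tangent to $\Gamma$. The acceleration of a geodesic is also normal to $\Gamma$, so $\gamma(t)=x^1+tv$. By Step 1, $(\varphi\circ\gamma)''=0$. Claim 3 now gives $v=0$.

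**Step 3: uniqueness.**

Let $Z$ be the set of pairs $(\mathbf x,\mathbf y)$ of $k$-mixtures such that $F(\mathbf x)=F(\mathbf y)$ and $\mathbf y$ is not a permutation of $\mathbf x$. It is the zero set of an analytic map on an open set, hence a countable union of submanifolds.

Suppose that the projection of $Z$ to $\mathbf x$ is not null. By Sard's theorem, the projection is a submersion at some point of one of these submanifolds. There is therefore a smooth map $g$ on an open set, which we may take inside $\Omega$, with $(\mathbf x,g(\mathbf x))\in Z$.

Write $\mathbf y=g(\mathbf x)$. The identity $DF(\mathbf y)Dg=DF(\mathbf x)$ shows that $Dg$ is invertible. After shrinking the open set we may thus assume that $\mathbf y\in\Omega$. The same identity gives $\mathcal E(\mathbf y)=\mathcal E(\mathbf x)=:\mathcal E$. Differentiating once more,
$$
D^2F(\mathbf x)(h,h')\equiv D^2F(\mathbf y)(Dg\,h,Dg\,h')\pmod{\mathcal E}.
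$$
Now $D^2F(\mathbf x)(h,h')=\sum_iD^2\varphi(x^i)(h_i,h_i')$, so the kernel of this form modulo $\mathcal E$ is $\prod_iN_i(\mathbf x)$. Hence $Dg$ maps $\prod_iN_i(\mathbf x)$ onto $\prod_jN_j(\mathbf y)$. Applying $DF(\mathbf y)$ and using Step 2, we find that the vectors $\varphi(x^i)$ and the vectors $\varphi(y^j)$ are two bases of one space $\Pi$.

Write $\varphi(y^j)=\sum_i\lambda_{ji}\varphi(x^i)$, where the coefficients are smooth in $\mathbf x$. Differentiating with respect to $x^i$ yields
$$
\lambda_{ji}E(x^i)\subseteq E(y^j)+\Pi .
$$
Modulo $\Pi$, the spaces $E(x^i)$ are independent and each has dimension $m-1$, while $E(y^j)$ also has dimension $m-1$. So each row of the invertible matrix $(\lambda_{ji})$ has exactly one nonzero entry. The equality $F(\mathbf x)=F(\mathbf y)$ forces these entries to be $1$. Applying $\pi$ shows that $\mathbf y$ is a permutation of $\mathbf x$, a contradiction.

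Finally, a mixture with fewer than $k$ components can be written as a $k$-mixture by splitting weights. The result is not regular, so it is not a permutation of a regular mixture. This case is therefore covered as well. ∎

### A.3 Completing the Proof

By Lemma 1 there is a regular $K$-mixture, and all its sub-mixtures are regular. For $k<K$, Claim 4 gives part 1. For $k\ge K$, the Jacobian $DF_k$ has rank $mK$ somewhere, and hence almost everywhere. At such a point $F_k$ is a submersion, so its fiber is locally a manifold of dimension $m(k-K)$. This gives parts 2 and 3. ∎

## Appendix B: Deferred Proof of Theorem 2

For Plackett–Luce, the coordinates of Claim 2 are $x=w\theta$. Call $(m,T)$ *ambiguous* if some regular $K$-mixture $\mathbf x$ has the same grid tensor as a $K$-mixture $\mathbf y$ that is not a permutation of it. In that case, by the inverse function theorem, every mixture near $\mathbf y$ shares its grid tensor with one near $\mathbf x$. This gives the required open set. We show that every pair $(m,T)$ in the theorem is ambiguous.

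### B.1 A Perturbation Principle

Suppose that for small $z>0$ we have $G_z=L_z\circ F_K\circ\Lambda_z$, where $L_z$ is linear and invertible and $\Lambda_z$ is a smooth map from $mK$ parameters to $K$-mixtures. Suppose also that $G_z(\xi)$ extends smoothly in $(z,\xi)$ across $z=0$, and that $DG_0(\xi)$ is invertible. Then:

- **(P1)** The mixture $\Lambda_z(\xi)$ is regular for small $z$, by continuity and the chain rule.
- **(P2)** If $G_0(\xi)=G_0(\xi')$, the implicit function theorem gives $\xi_z\to\xi$ such that $\Lambda_z(\xi_z)$ is regular and has the same grid tensor as $\Lambda_z(\xi')$.

For Plackett–Luce, the lift of Appendix A.1 has this smoothness. A component $x$ on $B\setminus a$, with weight $w$ and parameter $\eta$, lifts to
$$
\tilde x_a=(1-\tau)w,\qquad\tilde x_b=\tau x_b\quad(b\ne a),\qquad\tau=z\eta/x_o .
$$
In each factor of a list probability, either $a$ is still available and the denominator contains $\tilde x_a$, or it is not and $\tau$ cancels. Entries beginning with $o$ carry the factor $\tilde x_o=z\eta$. So $G_z$ is rational with no pole at $z=0$.

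### B.2 Three Alternatives

Let $m=3$ and $T=2$, so that $K=2$. Write $a\succ b$ for the event that $a$ precedes $b$. Parametrize a component by its weight $w$ and by
$$s_1=\Pr(1\succ3)=s+\varepsilon,\qquad s_2=\Pr(2\succ3)=s-\varepsilon .$$
Then $\theta$ is proportional to $\big(s_1(1-s_2),\,s_2(1-s_1),\,(1-s_1)(1-s_2)\big)$, and these entries sum to $1-s_1s_2$.

First-choice and pairwise probabilities determine a distribution on three alternatives, since $P(ca)=\Pr(a\succ b)-P(a)$ for distinct $a,b,c$. The following are therefore linear coordinates for the grid tensor:
$$
w\big(1,\ P(1)+P(2),\ s_1+s_2\big)=w\Big(1,\ \frac{2(s-s^2+\varepsilon^2)}{1-s^2+\varepsilon^2},\ 2s\Big),
$$
$$
w\big(P(1)-P(2),\ s_1-s_2,\ \Pr(1\succ2)-\Pr(2\succ1)\big)=w\varepsilon\Big(\frac2{1-s^2+\varepsilon^2},\ 2,\ \frac1{s-s^2+\varepsilon^2}\Big).
$$
Substitute $w=\omega(1+s)$ and $w\varepsilon=z\eta\,s(1-s^2)$, and divide the second triple by $z$. The result is smooth across $z=0$. There the two triples equal
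$$\omega\big(1+s,\ 2s,\ 2s(1+s)\big)\qquad\text{and}\qquad\eta\big(2s,\ 2s(1-s^2),\ 1+s\big).$$
Put $r=5s$. After a fixed invertible linear change of coordinates,
$$
G_0=\Big(\sum_{i=1}^2\omega_i(1,r_i,r_i^2),\ \ \sum_{i=1}^2\eta_i(1,r_i,r_i^3)\Big).
$$
Consider the two parameter choices
$$
\xi:\ r=(1,3),\ \omega=(1,3),\ \eta=(9,21);\qquad
\xi':\ r=(2,4),\ \omega=(3,1),\ \eta=(24,6).
$$
Both give $G_0=(4,10,28;\,30,72,576)$.

To see that $DG_0(\xi)$ is invertible, take $(\dot r,\dot\omega,\dot\eta)$ in its kernel. Pair the first triple with the coefficients of $r^2-4r+3$, and the second with those of $r^3-13r+12$. Both polynomials vanish at $1$ and $3$, so we obtain
$$-2\dot r_1+6\dot r_2=0,\qquad-90\dot r_1+294\dot r_2=0 .$$
Hence $\dot r=0$, and then $\dot\omega=\dot\eta=0$ because $r_1\ne r_2$. The two mixtures provided by (P2) have different values of $s$, so $(3,2)$ is ambiguous.

### B.3 Lists of Length Two

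Let $m\ge4$ and $T=2$, so that $K=m-1$. Take $\alpha,\beta>0$ with $\alpha+\beta<1$. Consider the mixture with one component of unit weight for each $a<m$, whose strengths are
$$
\theta_a=\alpha,\qquad\theta_m=\beta,\qquad\theta_b=\gamma:=\frac{1-\alpha-\beta}{m-2}\quad(b\ne a,m).
$$
Lifting uniform components of unit weight, with $o=m$ and $\eta\equiv1$, gives a mixture of this form. It is regular for small $z$ by (P1), since the map (3) is the identity when $T=2$. So $\det DF_K$, restricted to this family, is a nonzero rational function of $(\alpha,\beta)$. Fix $\beta$ for which it vanishes at only finitely many $\alpha$.

The grid tensor is invariant under permutations of $[m-1]$. It is therefore determined by the probabilities that $m$ comes first and that $m$ comes second. These are $\beta$ and $\beta h(\alpha)$, where
$$
h(\alpha)=\frac\alpha{1-\alpha}+(m-2)\frac\gamma{1-\gamma}.
$$
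The function $h$ is strictly convex, with its minimum at $\alpha_0=(1-\beta)/(m-1)$. Choose $\alpha$ slightly above $\alpha_0$ so that the mixture is regular, and choose $\alpha'<\alpha_0$ with $h(\alpha')=h(\alpha)$. The two mixtures have the same grid tensor.

Among $\theta_1,\dots,\theta_{m-1}$, each component of the first mixture has one entry above $\alpha_0$, while each component of the second has $m-2\ge2$. So $(m,2)$ is ambiguous.

### B.4 Longer Lists

Let $T\ge3$, and suppose that $(m-1,T-1)$ is ambiguous. We use the notation of Appendix A.1. The non-identifiable $K'$-mixtures on $B\setminus a$ contain an open set. For each $a\ne o$ we can therefore choose $\mathbf x^a$ with $DH_a$ and $M_a$ invertible, together with $\mathbf y^a$ that is not a permutation of it and satisfies $H_a(\mathbf y^a)=H_a(\mathbf x^a)$.

Set $\eta^{a,i}=x_o^{a,i}$ and $\eta'^{\,a,i}=y_o^{a,i}$. By the product form of Plackett–Luce,
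$$
\big(M_a(\mathbf x^a)\eta^a\big)_\sigma=H_a(\mathbf x^a)_{o\sigma}=H_a(\mathbf y^a)_{o\sigma}=\big(M_a(\mathbf y^a)\eta'^{\,a}\big)_\sigma .
$$
So $G_0(\mathbf x,\eta)=G_0(\mathbf y,\eta')$. By (P2) we obtain two lifted mixtures with the same grid tensor, the first of them regular.

For small $z$, a lifted component determines its group $a$, as the alternative holding more than half of its weight. Its weight and remaining strength ratios then determine the component from which it was lifted. Mixtures close to $\mathbf x^a$ are not permutations of $\mathbf y^a$, so the two lifted mixtures are not permutations of each other. Thus $(m,T)$ is ambiguous.

Every pair $(m,T)$ reduces in this way to $(m-T+2,2)$, which is covered by Appendix B.2 or B.3. Together with Theorem 1, this proves Theorem 2. ∎

## Appendix C: Proof of Claim 1

*Benter's model.* Positivity, analyticity, shift invariance and (A1) are immediate. A list that ends with $b$ and omits $c$ has probability at most $\max_j e^{-\beta_j(u_c-u_b)}$, which gives (A2). Condition (A3) follows from the identities
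$$
P^B_u(a\sigma)=P^B_u(a)\,P_u^{B\setminus a}(\sigma),\qquad
\frac{P^B_u(ba\sigma)}{P^B_u(b)}=P_u^{B\setminus b}(a)\,P_u^{B\setminus\{a,b\}}(\sigma).
$$

*Random utility models.* Each list probability is the integral of $\prod_{a\in B}f_a(t_a-u_a)$ over a fixed nonempty open region. It is positive and shift invariant, and the integrable bound on the strip makes it analytic. With $\Phi_c$ the distribution function of $\xi_c$,
$$
\frac{\partial P^B_u(a)}{\partial u_b}=-\int f_a(t-u_a)f_b(t-u_b)\prod_{c\ne a,b}\Phi_c(t-u_c)\,dt<0,
$$
which is (A1). The probability in (A2) is at most $\Pr(\xi_b-\xi_c>u_c-u_b)$. The first limit in (A3) holds because $a$ comes first with probability tending to one, while the ordering of the other alternatives has law $P_u^{B\setminus a}$.

For the second limit, write $U_c=u_c+\xi_c$ and $W=\max_{c\ne a,b}U_c$. Define the events
$$A=\{U_b>U_a\},\qquad A'=\{U_b>U_a>W\}.$$
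The event $A$ is independent of the remaining scores. So for every $C$,
$$
\frac{\Pr(A\setminus A')}{\Pr(A)}\le\frac{\Pr(U_a\le C)}{\Pr(A)}+\Pr(W>C).
$$
By (1), the first term tends to zero as $u_a\to\infty$. The second is small for large $C$. Both statements are uniform for the other utilities in a compact set, so $\Pr(A')/\Pr(A)\to1$ uniformly.

Since $A'\subseteq\{b\text{ comes first}\}\subseteq A$, we have $P^B_u(b)=(1+o(1))\Pr(A)$. By independence,
$$P^B_u(ba\sigma)=\big(P_u^{B\setminus\{a,b\}}(\sigma)+o(1)\big)\Pr(A).$$
Dividing the two proves (A3).

Gaussian and logistic densities satisfy the condition on the strip. For Gaussians with variances $\nu_a$, the logarithms of the two probabilities in (1) are asymptotic to $-t^2/(2\nu_a)$ and $-t^2/(2\nu_a+2\nu_b)$. For standard logistic noise, the first probability is $O(e^{-t})$ and the second is at least $te^{-t}/8$. In both cases (1) holds. ∎
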